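# Limits of the white noise approach to heteroscedastic regression over weighted Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian white noise model with profile $v=\sigma/\sqrt g$ is used as a substitute for regression with known design density $g$ and known noise level $\sigma$. We study when this substitution is valid. Over weighted Besov balls of smoothness $s$ and integrability $\pi=\infty$, we compute the Le Cam distance up to constants, for all almost everywhere positive $\sigma,g$ with $\int g/\sigma^2=1$. For a fixed pair, the two models are asymptotically equivalent if and only if $s>1/2$ and $\mathbb P(\sigma(X)\le t)=o(t^{2+1/s})$ as $t\to0$. For finite $\pi$, Muckenhoupt weights in $A_q$ with $q\le\pi$, and $s>\max(1/2,q/\pi)$, the worst-case critical order of the moments of $1/\sigma(X)$ is $2+1/(s-q/\pi)$. For each tail exponent strictly between $2$ and $2+1/s$, we give a pair for which Chesneau's white noise $L^p$ rate ($\pi\ge p>1$) fails in regression by a power of $n$.

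**Keywords:** Le Cam distance, heteroscedastic regression, Gaussian noise, weighted Besov balls, Muckenhoupt weights.

**AMS Subject Classification:** Primary 62B15; Secondary 62G08, 62G20.

## 1 Introduction

We compare two ways of observing an unknown function $f$ on $[0,1]$. The first is the white noise model
$$dZ_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1],\tag{1}$$
with $W$ a standard Brownian motion. The second is the sample $(X_i,Y_i)_{i\le n}$ given by
$$Y_i=f(X_i)+\sigma(X_i)\epsilon_i .\tag{2}$$
Here the $X_i$ have density $g$, the $\epsilon_i$ are standard normal, and all are independent. The functions $\sigma$ and $g$ are known, and are finite and positive almost everywhere. The models are linked by $v=\sigma/\sqrt g$.

Brown and Low (1996) proved asymptotic equivalence under regularity conditions which keep $\sigma$ away from zero. Chesneau (2005) motivates (1) in this way and then studies profiles $v$ which may vanish or blow up. Put $G(t)=\int_0^tv^{-2}$ and suppose $G(1)=1$. He obtains the minimax $L^p$ risk $n^{-sp/(2s+1)}$ over the weighted Besov balls $B^G_{s,\pi,r}(L)$ of Kerkyacharian and Picard (2004). His assumptions are that $\pi\ge p>1$, that $s$ is large enough and that $v^2\circ G^{-1}\in A_p$. They involve $\sigma$ and $g$ only through $v$. We ask how far such results can be turned into results on (2).

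Equivalence for random designs with constant variance is due to Brown, Cai, Low and Zhang (2002) and Reiß (2008). Recent extensions include Kroll (2025) and Jirak, Meister and Rohde (2026). Carter (2007) allows an unknown variance with a smooth logarithm. Brown and Zhang (1998) showed that equivalence fails at smoothness $1/2$.

The closest result in spirit is that of Ray and Schmidt-Hieber (2018). For smoothness in $(1/2,1]$, they find the order of the distance between density estimation and white noise when the density may be small. We know of no published necessary and sufficient condition on $\sigma$ for (2).

Our results come in two parts.

The first part concerns $B^G_{s,\infty,r}(L)$. Theorem 3.1 gives the Le Cam distance up to constants, uniformly over all pairs with $G(1)=1$. It requires no boundedness, continuity or Muckenhoupt condition. For a fixed pair, Theorem 3.2 shows that equivalence holds if and only if $s>1/2$ and
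$$\mathbb P(\sigma(X_1)\le t)=o(t^{2+1/s}),\qquad t\to0.\tag{3}$$
Condition (3) says that $n^{s/(2s+1)}\min_{i\le n}\sigma(X_i)\to\infty$ in probability. In words, no single observation may be as accurate as the minimax rate. The criterion does not involve $v$, nor the places where $\sigma$ is small.

The second part includes finite $\pi$. Suppose $v^2\circ G^{-1}\in A_q$, $q\le\pi$ and $s>\max(1/2,q/\pi)$. Then a moment of $1/\sigma(X_1)$ of order larger than $2+1/(s-q/\pi)$ gives equivalence, and no smaller threshold works for all such pairs (Theorem 4.1). This is a worst-case threshold; for finite $\pi$ we do not characterize individual pairs. We also show that when the exponent in (3) is lowered, Chesneau's rate itself can fail in (2) by a power of $n$ (Corollary 4.1).

The upper bounds use localization by splitting (Nussbaum, 1996) and Haar systems adapted to the design, as in Brown, Cai, Low and Zhang (2002); see also Reiß (2008). The lower bound has to detect both a random excess and a random lack of information. For the excess we use a convexity property of posteriors. For the lack we use a weighted Hamming problem, in the manner of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

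Section 2 fixes notation. Sections 3 and 4 contain the two parts. Section 5 gives explicit rates, and Section 6 proves the lemmas.

## 2 Function spaces and experiments

### 2.1 Weighted Besov balls

Throughout, $T$ is an increasing, absolutely continuous bijection of $[0,1]$ such that, for some $K\ge1$,
$$K^{-1}T'\le v^{-2}\le KT'\quad\text{a.e.}\tag{4}$$
This covers the weighted balls ($T=G$, $K=1$, any $v$ with $G(1)=1$). It also covers the usual balls ($T=\mathrm{Id}$) when $v$ is bounded above and below.

Put $w=1/(T'\circ T^{-1})$, which is a probability density, and $F=f\circ T^{-1}$. Fix an integer $N>s>0$. Let $\nabla_h^NF(u)$ be the $N$-th difference with step $h$, set to zero when $u+Nh\notin[0,1]$.

**Definition 2.1.** For $1\le\pi,r\le\infty$, the ball $B^T_{s,\pi,r}(L)$ consists of the continuous $f$ such that
$$\Big\|\,t^{-s}\sup_{|h|\le t}\|\nabla^N_hF\|_{L^\pi(w)}\Big\|_{L^r((0,1),\,dt/t)}\le L.$$

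All our results remain true if the constraint $\|f\|_\infty\le L$ is added.

**Definition 2.2.** For $1\le q<\infty$, we write $w\in A_q$ if, for some $C$, all intervals $I$ and all measurable $h$,
$$\frac1{|I|}\int_I|h|\le C\Big(\frac1{w(I)}\int_I|h|^qw\Big)^{1/q}.$$

The weight $u^{\kappa-1}$ belongs to $A_q$ when $0<\kappa<q$.

Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ dyadic intervals. Let $b_I(F)$ be the error of best uniform approximation of $F$ on $I$ by polynomials of degree less than $N$. Set $b_j=\sum_{I\in\mathcal D_j}b_I(F)1_I$.

**Lemma 2.1.** *Let $1\le\pi_0\le\infty$ and $N>s>1/\pi_0$. Suppose that $F$ is continuous and that $\sup_{|h|\le t}\|\nabla_h^NF\|_{\pi_0}\le Lt^s$ for $t\le1/2$. Then, for $1\le z\le\infty$,*
$$\|b_j\|_z\le CL\,2^{-j\min(s,\;s-1/\pi_0+1/z)}.$$

In particular $b_I(F)\le C|I|^s$ on $B^T_{s,\infty,r}(L)$.

### 2.2 The Le Cam distance

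We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, $|\cdot|$ for Euclidean norms, and $\Phi$ for the standard normal distribution function. For experiments $\mathcal P=(P_f)$ and $\mathcal Q=(Q_f)$, set
$$\delta(\mathcal P,\mathcal Q)=\inf_{\mathsf M}\sup_f\|\mathsf MP_f-Q_f\|,\qquad \Delta(\mathcal P,\mathcal Q)=\max\{\delta(\mathcal P,\mathcal Q),\delta(\mathcal Q,\mathcal P)\},$$
where $\mathsf M$ ranges over Markov kernels. We use the following standard facts (Torgersen, 1991).

- Restricting the parameter set does not increase $\delta$. Passing to sufficient statistics does not change it.
- For a gain with values in $[0,1]$, the Bayes value in $\mathcal Q$ exceeds that in $\mathcal P$ by at most $\delta(\mathcal P,\mathcal Q)$.
- Standard Gaussian sequences with means $m$ and $m'$ are at total variation distance $2\Phi(|m-m'|/2)-1\le|m-m'|$.

We denote (1) by $\mathcal G_n$ and (2) by $\mathcal E_n$, and put $\Delta_n=\Delta(\mathcal E_n,\mathcal G_n)$.

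### 2.3 A common form for the two models

For a finite measure $\nu$ on $[0,1]$, let $\mathcal N(\nu)$ be the observation of a Gaussian process $(\zeta(\phi))_{\phi\in L^2(\nu)}$ with mean $\int\phi F\,d\nu$ and covariance $\int\phi\phi'\,d\nu$.

Let $\mu$ be the image of $v^{-2}dx$ under $T$. By (4), its density lies between $K^{-1}$ and $K$. Set
$$U_i=T(X_i),\qquad\tau_i=\sigma(X_i)^{-2},\qquad \nu_n=\sum_{i\le n}\tau_i\delta_{U_i},\qquad\lambda=n\mu.$$
The relation $v=\sigma/\sqrt g$ gives
$$\mathbb E[\tau_1\phi(U_1)]=\int\phi\,d\mu,\qquad\text{so that}\qquad\mathbb E\nu_n=\lambda.\tag{5}$$

The experiment $\mathcal G_n$ is $\mathcal N(\lambda)$, with $\zeta(\phi)=n\int\phi(T)v^{-1}dZ$. Conditionally on the design, $\mathcal E_n$ is $\mathcal N(\nu_n)$, with $\zeta(\phi)=\sum_i\tau_i\phi(U_i)Y_i$.

## 3 The Le Cam distance when $\pi=\infty$

Put $\rho=\rho_n=n^{-s/(2s+1)}$ and $\ell_i=\rho^2\tau_i$. Define $J$ by $n\rho^2\le2^J<2n\rho^2$. For an interval $I$, let
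$$\eta_I=n\rho^2\int_{T^{-1}(I)\cap\{\sigma<\rho\}}v^{-2}=n\,\mathbb E\big[\ell_1 1\{U_1\in I,\ \ell_1>1\}\big].$$
Finally set
$$A_n=\mathbb E\Big[1\wedge\Big(\sum_{i\le n}\ell_i^2\Big)^{1/2}\Big],\qquad H_n=\Big(\sum_{I\in\mathcal D_J}\eta_I^2\Big)^{1/2},\qquad\Psi_n=A_n+(1\wedge H_n).$$
The term $A_n$ measures the influence of individual observations. The term $H_n$ measures the information that (1) assigns to the set $\{\sigma<\rho\}$, which the sample may miss.

**Theorem 3.1.** *Assume (4), and let $N>s>0$ and $1\le r\le\infty$. There are positive $c,C,n_0$, depending only on $(s,N,L,K)$, such that over $B^T_{s,\infty,r}(L)$,*
$$c\,\Psi_n\le\Delta_n\le C\,\Psi_n,\qquad n\ge n_0.$$
*The lower bound holds over $B^T_{s,\pi,r}(L)$ for every $\pi\ge1$.*

**Theorem 3.2.** *Let $(\sigma,g,T)$ be fixed and satisfy (4). Over $B^T_{s,\infty,r}(L)$, we have $\Delta_n\to0$ if and only if $s>1/2$ and (3) holds. These two conditions are necessary for every $\pi\ge1$.*

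### 3.1 Proof of Theorem 3.1: upper bound and lower bound

Write $\ell_i'=\ell_i1\{\ell_i\le1\}$ and $S'=(\sum_i\ell_i'^2)^{1/2}$.

**Lemma 3.1.** *If $A_n\le1/2$, then $\mathbb ES'\le3A_n$. In all cases, $\Psi_n\ge c\,(1\wedge\sqrt n\rho^2)$.*

#### 3.1.1 Upper bound

We first compare $\mathcal N(\nu)$ with $\mathcal N(\lambda)$ for a deterministic $\nu$. In this comparison the level $J\ge0$ is arbitrary.

Call $\nu$ *balanced* if $\lambda(I)/2\le\nu(I)\le2\lambda(I)$ for all $I\in\mathcal D_{J+N}$. For $I\in\mathcal D_k$ with $k\ge J$, let $I_l\in\mathcal D_l$ be the interval containing $I$, and put
$$o_I=2^{J-k}(2^J/n)^{1/2}+\sum_{l=J}^k2^{l-k}\,b_{I_l}(F).$$

**Proposition 3.1.** *Let $\nu$ be balanced and $e=\nu-\lambda$. There are kernels from $\mathcal N(\nu)$ to $\mathcal N(\lambda)$ and back, not depending on $F$, whose total variation error at each continuous $F$ is at most*
$$C\sum_{k\ge J}(k-J+1)\Big(\frac{2^k}n\sum_{I\in\mathcal D_k}o_I^2\,e(I)^2\Big)^{1/2},\qquad C=C(N,K).\tag{6}$$

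*Proof. Step 1: a preliminary estimator.* Let $I\in\mathcal D_J$ and let $P$ be a polynomial of degree less than $N$. Each of the $2^N$ intervals of $\mathcal D_{J+N}$ inside $I$ contains a point where $P^2\le C(2^J/n)\int_IP^2d\nu$. Keeping every second point leaves at least $N$ points, separated by at least $2^{-J-N}$. Lagrange interpolation gives
$$\sup_IP^2\le C\frac{2^J}n\int_IP^2\,d\nu.\tag{7}$$

Given $\zeta$ from $\mathcal N(\nu/2)$, set $\hat F=\sum_m2\zeta(p_m1_I)p_m$ on $I$, where $(p_m)$ is an orthonormal basis of these polynomials in $L^2(I,\nu)$. Let $P_I$ be a best uniform approximation of $F$ on $I$. Then
$$\mathbb E\int_I(\hat F-P_I)^2d\nu\le\nu(I)b_I(F)^2+2N.$$
By (7), $\mathbb E\sup_I(\hat F-P_I)^2\le Co_I^2$.

Put $R=F-\hat F$. On $I\in\mathcal D_k$ we have
$$R=(F-P_{I_k})+\sum_{l=J+1}^k(P_{I_l}-P_{I_{l-1}})+(P_{I_J}-\hat F).$$
A polynomial of degree less than $N$ oscillates on $I$ by at most $C2^{l-k}$ times its supremum norm on $I_l$. Hence
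$$\mathbb E(\operatorname{osc}_IR)^2\le Co_I^2\quad(k\ge J),\qquad\mathbb E\sup_IR^2\le Co_I^2\quad(k=J).\tag{8}$$
Since $\lambda$ is itself balanced, the same construction works in $\mathcal N(\lambda/2)$.

*Step 2: Haar coordinates.* Let $R_I^\nu$ be the $\nu$-average of $R$ on $I$, with the convention $R_I^\nu=R_I^\lambda$ if $\nu(I)=0$. Let $I^\pm$ be the halves of $I$, and put $m_I^\nu=(\nu(I^+)\nu(I^-)/\nu(I))^{1/2}$, with $0/0=0$. Let $c^\nu(R)$ be the sequence with entries
$$\nu(I)^{1/2}R_I^\nu\quad(I\in\mathcal D_J),\qquad m_I^\nu(R^\nu_{I^+}-R^\nu_{I^-})\quad(I\in\mathcal D_j,\ j\ge J).$$
Apart from entries which vanish identically, these are the coordinates of $R$ in the orthonormal Haar basis of $L^2(\nu)$. So $\mathcal N(\nu)$ is equivalent to a standard Gaussian sequence with mean $c^\nu(F)$.

We claim that $\mathbb E|c^\nu(R)-c^\lambda(R)|$ is bounded by (6). Write $\hat I$ for the parent of $I$. For $I\in\mathcal D_j$, put
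$$\Sigma_I=\sum_{k>j}\ \sum_{I'\in\mathcal D_k,\,I'\subset I}(\operatorname{osc}_{\hat I'}R)\,|e(I')|.$$
We have the identity $\lambda(I)(R_I^\nu-R_I^\lambda)=\int_I(R-R_I^\nu)\,de$. Approximate $R$ uniformly on $I$ by its values at the left endpoints of finer and finer dyadic intervals, and telescope. This gives
$$\lambda(I)\,|R_I^\nu-R_I^\lambda|\le(\operatorname{osc}_IR)|e(I)|+\Sigma_I.\tag{9}$$

The function $xy/(x+y)$ is 1-Lipschitz in each nonnegative variable. Therefore
$$|m_I^\nu-m_I^\lambda|\le\frac{|e(I^+)|+|e(I^-)|}{m_I^\lambda},\qquad m_I^\lambda\asymp(n2^{-j})^{1/2}.$$
The difference between two entries of the second kind equals
$$(m_I^\nu-m_I^\lambda)(R^\nu_{I^+}-R^\nu_{I^-})+m_I^\lambda\big[(R^\nu_{I^+}-R^\lambda_{I^+})-(R^\nu_{I^-}-R^\lambda_{I^-})\big].$$
By (9) applied to $I^\pm$, its absolute value is at most $C(2^j/n)^{1/2}\Sigma_I$. In the same way, entries of the first kind differ by at most
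$$C(2^J/n)^{1/2}\big(|e(I)|\sup_I|R|+\Sigma_I\big).$$

Now use (8), the inequality $o_{\hat I}\le2o_I$, Cauchy–Schwarz over the $2^{k-j}$ intervals $I'\subset I$, and Minkowski's inequality. We get
$$\Big(\frac{2^j}n\,\mathbb E\sum_{I\in\mathcal D_j}\Sigma_I^2\Big)^{1/2}\le C\sum_{k>j}\Big(\frac{2^k}n\sum_{I\in\mathcal D_k}o_I^2e(I)^2\Big)^{1/2}.$$
Sum over $j\ge J$. By (8), the terms $|e(I)|\sup_I|R|$ contribute the term $k=J$ of (6). The claim follows.

*Step 3: the kernels.* Let $\zeta$ come from $\mathcal N(\nu)$, and let $\zeta'$ be an independent centred Gaussian process with the same covariance. Then $(\zeta\pm\zeta')/2$ are independent observations of $\mathcal N(\nu/2)$.

Compute $\hat F$ from the first half. Add $2^{-1/2}(c^\lambda(\hat F)-c^\nu(\hat F))$ to the Gaussian sequence of the second half. Conditionally on the first half, the new mean differs from $2^{-1/2}c^\lambda(F)$ by $2^{-1/2}(c^\nu(R)-c^\lambda(R))$. We thus reach $\mathcal N(\nu/2)\otimes\mathcal N(\lambda/2)$ with an error bounded by (6).

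Next compute $\hat F$ from the second factor and convert the first one in the same manner. Kernels contract total variation, so the two errors add. The sum of the two factors is the required observation of $\mathcal N(\lambda)$. Exchanging $\nu$ and $\lambda$ in this step gives the reverse kernel. ∎

For $\nu=\nu_n$, these kernels are explicit Borel functions of the design. To go from $\mathcal E_n$ to $\mathcal G_n$ we use the observed design. To go back we draw an independent design. In both cases the error at $F$ is at most the expectation of the conditional error.

We return to Theorem 3.1 and its level $J$. If $s\le1/2$, then $\Psi_n\ge c$ by Lemma 3.1. So we may assume $s>1/2$ and $A_n\le1/2$. The only property of the ball that we use is
$$b_I(F)\le C|I|^s\quad\text{for all dyadic }I.\tag{10}$$

Fix $\gamma$ with $1/2<\gamma<\min(s,1)$. Then $o_I\le C\rho\,2^{-\gamma(k-J)}$ for $I\in\mathcal D_k$. So (6) is at most $C\,d(\nu)$, where
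$$d(\nu)=\sum_{k\ge J}(k-J+1)2^{-(\gamma-1/2)(k-J)}d_k(\nu),\qquad d_k(\nu)=\rho^2\Big(\sum_{I\in\mathcal D_k}(\nu(I)-\lambda(I))^2\Big)^{1/2}.$$
If $\nu$ is not balanced, then $d_{J+N}(\nu)\ge c$. Hence $\Delta_n\le C\,\mathbb E[1\wedge d(\nu_n)]$.

Let $\nu_n'=\rho^{-2}\sum_i\ell_i'\delta_{U_i}$. Then $\mathbb P(\nu_n\ne\nu_n')\le A_n$ and $\rho^2(\lambda(I)-\mathbb E\nu_n'(I))=\eta_I$. Since $\eta$ is nonnegative and additive, $\sum_{I\in\mathcal D_k}\eta_I^2\le H_n^2$ for $k\ge J$.

The vector $\rho^2(\nu_n'(I))_{I\in\mathcal D_k}$ is a sum of independent vectors of norms $\ell_i'$. By symmetrization, its expected distance to its mean is at most $2\mathbb ES'$. Thus $\mathbb Ed_k(\nu_n')\le6A_n+H_n$ for every $k\ge J$, and $\Delta_n\le C(A_n+H_n)$. As $\Delta_n\le1$, the upper bound follows.

#### 3.1.2 Lower bound

We reduce the problem to a finite-dimensional one. Let $\mathcal K$ be a finite set and let $a$ be a random vector in $[0,\infty)^{\mathcal K}$ with a known law. In the experiment $\mathcal S(a)$, the parameter is $\theta\in\{-1,0,1\}^{\mathcal K}$. One observes $a$ and conditionally independent variables $y_k\sim N(a_k\theta_k,a_k)$. Positive parts of vectors are taken coordinatewise.

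The first lemma detects an excess of information, and the second a lack of it.

**Lemma 3.2.** *There is an absolute $c>0$ such that, for every deterministic $\bar a\in[0,1]^{\mathcal K}$,*
$$\delta(\mathcal S(\bar a),\mathcal S(a))\ge c\,\mathbb E\big[1\wedge|(a-\bar a)_+|\big].$$

**Lemma 3.3.** *Let $\bar a\in[c_1,1]^{\mathcal K}$ be deterministic, with $c_1>0$. For every deterministic unit vector $u$ with nonnegative entries,*
$$\mathbb E\big[1\wedge\langle u,(\bar a-a)_+\rangle\big]\le C(c_1)\,\Delta(\mathcal S(\bar a),\mathcal S(a)).$$

We also need some inequalities for sums of independent variables.

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_n\ge0$ be i.i.d., let $\Sigma=\sum_i\xi_i$, and suppose $0<\mathbb E\Sigma\le1$. Put $V=\mathbb E(\sum_i\xi_i^2)^{1/2}$. Then*
$$n\,\mathbb E[\xi_11\{\xi_1>2V\}]\le2V,\qquad\|(\mathbb E\Sigma-\Sigma)_+\|_{L^2}\le4V,\qquad\mathbb E(\mathbb E\Sigma-\Sigma)_+\ge\frac{V-n^{-1/2}}7 .$$

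Take a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on $[0,1]$ and supported in $(-1/2,3/2)$. Put $\psi_k(u)=\psi(2^Ju-k)$. Let $\mathcal K$ be either the even or the odd integers in $[0,2^J)$. The $\psi_k$ with $k\in\mathcal K$ have disjoint supports. Set
$$F_\theta=c_0\rho\sum_{k\in\mathcal K}\theta_k\psi_k.$$
We have $|\nabla_h^NF_\theta|\le Cc_02^{-Js}\min(1,(2^J|h|)^N)$. For $c_0$ small, $F_\theta\circ T$ therefore lies in $B^T_{s,\pi,r}(L)$ for all $\pi$ and $r$. We also require $2Kc_0^2\le1$.

Define
$$\xi_{ik}=c_0^2\ell_i\psi_k(U_i)^2,\qquad a_k=\sum_i\xi_{ik},\qquad\bar a_k=\mathbb Ea_k.$$
By (5), $c_0^2/(2K)\le\bar a_k\le1$. In (2), the likelihood ratio of $F_\theta$ to $0$ is $\exp\sum_k(\theta_ky_k-a_k\theta_k^2/2)$, with $y_k=c_0\rho\,\zeta(\psi_k)$. The same holds in (1) with $\bar a$ in place of $a$. By sufficiency,
$$\Delta(\mathcal S(a),\mathcal S(\bar a))\le\Delta_n.$$

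*The lack of information.* Let $V_k=\mathbb E(\sum_i\xi_{ik}^2)^{1/2}$ and $V=(V_k)_{k\in\mathcal K}$. Put $\Xi=\langle V/|V|,(\bar a-a)_+\rangle$. Lemma 3.4 gives
$$\|\Xi\|_{L^2}\le4|V|,\qquad\mathbb E\,\Xi\ge\frac{|V|-(2^J/n)^{1/2}}7 .$$
If $|V|\ge3\rho$, then $\mathbb E\,\Xi\ge|V|/14$, and the Paley–Zygmund inequality gives $\mathbb E[1\wedge\Xi]\ge c(1\wedge|V|)$. By Lemma 3.3, we obtain in all cases
$$1\wedge|V|\le C(\Delta_n+\rho).\tag{11}$$

*The term $H_n$.* Let $I$ be the interval of $\mathcal D_J$ with left endpoint $k2^{-J}$, so that $\psi_k=1$ on $I$. If $|V|\le c_0^2/2$, Lemma 3.4 gives
$$c_0^2\eta_I\le n\,\mathbb E[\xi_{1k}1\{\xi_{1k}>c_0^2\}]\le2V_k.$$
If $|V|>c_0^2/2$, then (11) gives $\Delta_n+\rho\ge c$. Using both parities, we find
$$1\wedge H_n\le C(\Delta_n+\rho).\tag{12}$$

*The term $A_n$.* Lemma 3.4 also gives $\mathbb E|(\bar a-a)_+|\le4|V|$. With Lemma 3.2 and (11), this yields
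$$\mathbb E[1\wedge|a-\bar a|]\le C(\Delta_n+\rho).$$

Let $\xi_i=(\xi_{ik})_{k\in\mathcal K}$, and let $(\xi_i^*)$ be an independent copy. The sum $\sum_i(\xi_i-\xi_i^*)$ keeps its law when independent random signs $\varepsilon_i$ are inserted. For fixed vectors $x_i$ we have $\mathbb E|\sum_i\varepsilon_ix_i|^4\le3(\sum_i|x_i|^2)^2$. Paley–Zygmund then gives
$$\mathbb E\Big[1\wedge\Big(\sum_i|\xi_i-\xi_i^*|^2\Big)^{1/2}\Big]\le C\,\mathbb E[1\wedge|a-\bar a|]\le C(\Delta_n+\rho).\tag{13}$$

We remove the copy by an elementary inequality. If $x$ is a fixed vector and the $B_i\in\{0,1\}$ satisfy $\mathbb EB_i\ge1/2$, then
$$\mathbb E\Big[1\wedge\Big(\sum_iB_ix_i^2\Big)^{1/2}\Big]\ge\tfrac12(1\wedge|x|).\tag{14}$$
Indeed, $1\wedge(\sqrt t\,|x|)\ge t(1\wedge|x|)$ for $t=\sum_iB_ix_i^2/|x|^2\in[0,1]$.

Each $\xi_i$ vanishes outside a single coordinate $k(i)$. Given $(\xi_i)$, the variable $\xi^*_{i,k(i)}$ has mean at most $1/n$. So $B_i=1\{\xi^*_{i,k(i)}\le2/n\}$ has conditional mean at least $1/2$, and
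$$|\xi_i-\xi_i^*|\ge B_i(|\xi_i|-2/n)_+ .$$
Since $n^{-1/2}\le\rho$, (13) and (14) give
$$\mathbb E\Big[1\wedge\Big(\sum_i|\xi_i|^2\Big)^{1/2}\Big]\le C(\Delta_n+\rho).$$
For each $i$, we have $|\xi_i|=c_0^2\ell_i$ for at least one parity. Hence $A_n\le C(\Delta_n+\rho)$.

Together with (12), this shows that $\Psi_n\le C(\Delta_n+\rho)$. By Lemma 3.1,
$$\rho/\Psi_n\le C\max\big(\rho,(n\rho^2)^{-1/2}\big)\to0,$$
uniformly in $(\sigma,g)$. The term $\rho$ can thus be absorbed for $n\ge n_0$. Theorem 3.1 is proved. ∎

### 3.2 Proof of Theorem 3.2

Put $\Gamma(t)=\mathbb P(\sigma(X_1)\le t)$ and $\beta_*=2+1/s$, so that $n=\rho_n^{-\beta_*}$.

Suppose that $\Delta_n\to0$. Then $\Psi_n\to0$, and Lemma 3.1 forces $s>1/2$. Moreover $A_n\ge1-(1-\Gamma(\rho_n))^n$, so $n\Gamma(\rho_n)\to0$. Since $\Gamma$ is monotone and $\rho_{n+1}/\rho_n\to1$, this is (3).

Conversely, suppose that $s>1/2$ and that (3) holds. Then $2<\beta_*<4$. Summation over dyadic ranges of $\sigma$ gives
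$$\mathbb E[\tau_1^21\{\ell_1\le1\}]=o(\rho^{\beta_*-4}),\qquad\mathbb E[\tau_11\{\ell_1>1\}]=o(\rho^{\beta_*-2}).$$
Consequently
$$A_n\le n\Gamma(\rho)+\big(n\rho^4\,\mathbb E[\tau_1^21\{\ell_1\le1\}]\big)^{1/2}\to0,\qquad H_n\le n\rho^2\,\mathbb E[\tau_11\{\ell_1>1\}]\to0 .$$
Theorem 3.1 concludes the proof. ∎

**Remark 3.1.** Under the two conditions of Theorem 3.2, every procedure in (1) has a randomized counterpart in (2) with the same asymptotic risk over $B^T_{s,\infty,r}(L)$, for uniformly bounded losses. Rates of convergence in probability therefore carry over.

**Question 3.1.** What replaces (3) for finite $\pi$? And does a failure of (3) affect ordinary estimation rates?

## 4 Finite $\pi$ and Muckenhoupt weights

**Theorem 4.1.** *Let $1\le q\le\pi<\infty$, $1\le r\le\infty$ and $N>s>\max(1/2,q/\pi)$. Put $\beta_q=2+1/(s-q/\pi)$.*

1. *Let $(\sigma,g,T)$ be fixed and satisfy (4), with $w\in A_q$. If $\mathbb E\,\sigma(X_1)^{-\beta}<\infty$ for some $\beta>\beta_q$, then $\Delta_n\to0$ over $B^T_{s,\pi,r}(L)$.*
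2. *For each $\beta\in(2,\beta_q)$, there is a pair with $G(1)=1$, $v^2\circ G^{-1}\in A_q$ and $\mathbb E\,\sigma(X_1)^{-\beta}<\infty$ such that $\liminf\Delta_n>0$ over $B^G_{s,\pi,r}(L)$.*

### 4.1 Proof of Theorem 4.1: upper bound and lower bound

#### 4.1.1 Upper bound

Apply Definition 2.2 on $[0,1]$ to $|\phi|^{\pi/q}$. This gives $\|\phi\|_{\pi/q}\le C\|\phi\|_{L^\pi(w)}$. So Lemma 2.1 applies on the ball with $\pi_0=\pi/q$. Put $s'=s-q/\pi$; the hypothesis on $\beta$ reads $s'>1/(\beta-2)$.

Suppose first that $\beta<4$. Then $s'>1/2$. Lemma 2.1 gives (10) with $s'$ in place of $s$, and Markov's inequality gives (3) with $s'$ in place of $s$. Sections 3.1.1 and 3.2 then show that $\Delta_n\to0$.

Suppose now that $\beta\ge4$. We use Proposition 3.1 with $2^J\asymp n^{1/4}$. For $e=\nu_n-\lambda$, we have $\mathbb E\,e(I)^2\le n\,\mathbb E[\tau_1^21_I(U_1)]$. By Chebyshev's inequality, $\nu_n$ fails to be balanced with probability at most $C4^J/n$.

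Let $\tau=\sigma^{-2}\circ T^{-1}$. By (5), $\tau\in L^{\beta/2-1}(\mu)$. Put $1/z=1/2-1/(\beta-2)$. Then $\min(s,s'+1/z)>1/2$. Hölder's inequality and Lemma 2.1 give, for some $\gamma\in(1/2,1)$,
$$\mathbb E[\tau_1^2b_l(U_1)^2]=\int\tau b_l^2\,d\mu\le C\|b_l\|_z^2\le C2^{-2l\gamma}.$$
By the definition of $o_I$ and Minkowski's inequality,
$$\Big(\frac1n\,\mathbb E\sum_{I\in\mathcal D_k}o_I^2e(I)^2\Big)^{1/2}\le C\Big(2^{J-k}(2^J/n)^{1/2}+2^{-k\gamma}\Big).$$
This bound is uniform over the ball. Inserting it in (6), we obtain
$$\Delta_n\le C\big(4^Jn^{-1}+2^Jn^{-1/2}+2^{-J(\gamma-1/2)}\big)\to0 .$$

#### 4.1.2 Lower bound

For any $v$ with $G(1)=1$ and any $\alpha\ge0$, the pair
$$\sigma^2=(\alpha+1)G^\alpha,\qquad g=\sigma^2/v^2\tag{15}$$
leads to the same model (1). With $T=G$, we have $\mathbb P(U_1\le u)=u^{\alpha+1}$. For $\alpha>0$, it follows that $\mathbb P(\sigma(X_1)\le t)\asymp t^{2+2/\alpha}$ as $t\to0$.

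We apply this to the power profiles of Chesneau's Example 4.1.

**Proposition 4.1.** *Let $G(x)=x^{1/\kappa}$ with $\kappa>0$, and let $(\sigma,g)$ be given by (15). Let $1\le\pi,r\le\infty$ and $N>s>\kappa/\pi$, and put $s_\kappa=s-\kappa/\pi$. Over $B^G_{s,\pi,r}(L)$, the following hold.*

1. *If $\alpha\ge2s_\kappa$, then $\liminf\delta(\mathcal E_n,\mathcal G_n)>0$.*
2. *For $1\le p<\infty$, in model (2),*
$$\inf_{\hat f}\sup_f\mathbb E_f\|\hat f-f\|_p^p\ge c\,n^{-(ps_\kappa+\kappa)/(\alpha+1)}.$$

*Proof.* Here $w(u)=\kappa u^{\kappa-1}$. Take a nonzero $\phi\in C_c^\infty(0,1)$. For $0<d\le1$, put $F_d(u)=c_2d^{s_\kappa}\phi(u/d)$.

For $|h|\le t$, the function $\nabla_h^NF_d$ vanishes outside $[0,d+Nt]$, a set of weight at most $C\max(d,t)^\kappa$. Therefore
$$t^{-s}\|\nabla_h^NF_d\|_{L^\pi(w)}\le Cc_2\min\big((t/d)^{N-s},(d/t)^{s_\kappa}\big).$$
So $f_d=F_d\circ G$ lies in the ball for a small $c_2$ not depending on $d$.

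In (2), the laws under $0$ and $f_d$ are at distance at most $n\,\mathbb P(U_1\le d)=nd^{\alpha+1}$. In (1), their distance is at least $c\min(1,(nd^{2s_\kappa+1})^{1/2})$.

For the first assertion, choose $d$ with $nd^{2s_\kappa+1}=\varepsilon\le1$. Then $2\delta(\mathcal E_n,\mathcal G_n)\ge c\sqrt\varepsilon-\varepsilon$, which is positive for a small fixed $\varepsilon$.

For the second, choose $d$ with $nd^{\alpha+1}=1/2$. The two-point bound gives a risk of at least $c\|f_d\|_p^p=c'd^{ps_\kappa+\kappa}$. ∎

To prove the second part of Theorem 4.1, choose $\kappa\in(0,q)$ so close to $q$ that $\beta<2+1/s_\kappa$. Take $\alpha=2s_\kappa$. Then $w\in A_q$ and $\beta<2+2/\alpha$, so the moment is finite. Proposition 4.1 gives the conclusion. ∎

### 4.2 Failure of the white noise rate

**Corollary 4.1.** *Let $1<p<\infty$, $p\le\pi\le\infty$, $1\le r\le\infty$, $N>s>0$ and $2<\beta<2+1/s$. There are bounded $\sigma$ and $g$ with*
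$$G(1)=1,\qquad v^2\circ G^{-1}\in A_p,\qquad\mathbb P(\sigma(X_1)\le t)\asymp t^\beta\quad(t\to0),$$
*and there is $\varepsilon>0$, such that the minimax $L^p$ risk over $B^G_{s,\pi,r}(L)$ in (2) is at least $c\,n^{\varepsilon-sp/(2s+1)}$. If $\pi=p$ and $s>1/p$, one can take $v\equiv1$.*

*Proof.* Take $\alpha=2/(\beta-2)>2s$ in Proposition 4.1. We have
$$\frac{ps_\kappa+\kappa}{\alpha+1}=\frac{ps+\kappa(1-p/\pi)}{\alpha+1}<\frac{ps}{2s+1}$$
for small $\kappa\in(0,1)$. If $\pi=p$ and $s>1/p$, the choice $\kappa=1$ is also allowed. ∎

For the same $v$ and the same ball, the risk in (1) is $O(n^{-sp/(2s+1)})$ by Theorem 4.2 of Chesneau (2005).

## 5 Explicit rates and examples

**Corollary 5.1.** *Let $(\sigma,g,T)$ be fixed and satisfy (4). Over $B^T_{s,\infty,r}(L)$, we have $\Delta_n\asymp1\wedge M_n\rho_n^2$ in the following cases:*

- *$M_n=n^{1/2}$, if $\mathbb E\,\sigma(X_1)^{-4}<\infty$;*
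- *$M_n=(n\ln n)^{1/2}$, if $\Gamma(t)\asymp t^4$ as $t\to0$;*
- *$M_n=n^{2/\beta}$, if $\Gamma(t)\asymp t^\beta$ as $t\to0$, with $2<\beta<4$.*

*Proof.* In the first case, $A_n^2$ and $H_n$ are both at most $n\rho^4\mathbb E\tau_1^2$. Lemma 3.1 gives the lower bound.

In the other cases, let $\beta\in(2,4]$ be the tail exponent. Put $t=n^{-1/\beta}$ and $Q=\sum_i(\tau_i^2\wedge t^{-4})$. Then
$$\mathbb EQ=4n\int_t^\infty x^{-5}\Gamma(x)\,dx\asymp M_n^2,\qquad\operatorname{Var}Q\le t^{-4}\,\mathbb EQ\le CM_n^4.$$
Paley–Zygmund gives $A_n\ge c(1\wedge M_n\rho^2)$. In the other direction,
$$A_n\le\rho^2\big((\mathbb EQ)^{1/2}+n\,\mathbb E[\tau_11\{\tau_1>t^{-2}\}]\big)\le CM_n\rho^2,$$
and $H_n\le Cn\rho^\beta\le C(M_n\rho^2)^{\beta/2}$. Theorem 3.1 concludes the proof. ∎

**Example 5.1.** Fix any $v$ with $G(1)=1$. The pairs (15) all share the same white noise model and the same ball $B^G_{s,\infty,r}(L)$. Their distances to this model are as follows.

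| Exponent | Order of $\Delta_n$ | Equivalence if and only if |
|---|---|---|
| $0\le\alpha<1$ | $1\wedge n^{\frac12-\frac{2s}{2s+1}}$ | $s>1/2$ |
| $\alpha=1$ | $1\wedge n^{\frac12-\frac{2s}{2s+1}}(\ln n)^{1/2}$ | $s>1/2$ |
| $\alpha>1$ | $1\wedge n^{\frac\alpha{\alpha+1}-\frac{2s}{2s+1}}$ | $s>\alpha/2$ |

The first row has the order familiar from Reiß's upper bound for uniform design and constant variance. The other two rows are caused by the vanishing of $\sigma$.

## 6 Appendix: proofs of the technical lemmas

**Proof of Lemma 2.1.** We use Whitney's theorem in its summed form (DeVore and Lorentz, 1993, Chapters 6 and 12). It provides $P_j$, a polynomial of degree less than $N$ on each interval of $\mathcal D_j$, with
$$\|F-P_j\|_{\pi_0}\le C\sup_{|h|\le2^{-j-1}}\|\nabla_h^NF\|_{\pi_0}\le CL2^{-js}.$$
Let $\|\phi\|_{(j)}$ be the $\ell^{\pi_0}$ norm of $(\|\phi\|_{L^\infty(I)})_{I\in\mathcal D_j}$. By equivalence of norms on polynomials, for $k\ge j$,
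$$\|P_{k+1}-P_k\|_{(j)}\le\|P_{k+1}-P_k\|_{(k+1)}\le CL2^{-k(s-1/\pi_0)}.$$
Summation over $k$ bounds the $\ell^{\pi_0}$ norm of $(b_I(F))_{I\in\mathcal D_j}$ by $CL2^{-j(s-1/\pi_0)}$. This proves the claim for $z\ge\pi_0$. For $z<\pi_0$, use $\|b_j\|_z\le\|b_j\|_{\pi_0}$. ∎

The proofs of Lemmas 3.1 and 3.4 follow the classical arguments of Hoffmann-Jørgensen and of Marcinkiewicz and Zygmund; see Ledoux and Talagrand (1991).

**Proof of Lemma 3.1.** On $\{S'>1\}$, stop the partial sums of the $\ell_i'^2$ when they first exceed $1$. The stopped sum is at most $2$, and the later terms are independent of the past. Hence
$$\mathbb ES'\le\mathbb E[S'1\{S'\le1\}]+\mathbb P(S'>1)(\sqrt2+\mathbb ES')\le\sqrt2A_n+A_n\,\mathbb ES'.$$
This proves the first claim.

For the second, we may assume $A_n\le1/2$ and $H_n\le1/(4K)$. Then
$$3\sqrt n\,A_n\ge\mathbb E\sum_i\ell_i'=n\rho^2\mu([0,1])-\sum_{I\in\mathcal D_J}\eta_I\ge\frac{n\rho^2}K-2^JH_n\ge\frac{n\rho^2}{2K}.\qquad∎$$

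**Proof of Lemma 3.2.** Rescaling and adding noise turns $\mathcal S(a)$ into $\mathcal S(a\wedge2)$. This does not increase the deficiency, and it leaves $1\wedge|(a-\bar a)_+|$ unchanged. So we assume $a_k\le2$.

*Posteriors.* Give $\theta$ the uniform prior. Take a kernel which maps the observation $\bar y$ of $\mathcal S(\bar a)$ to a simulated $x=(a,y)$, with error at most $\delta'$. Let $Q_x$ be the true posterior given $x$, and let $P_x$ be the posterior in the simulated model. The triangle inequality for joint laws gives
$$\mathbb E\|P_x-Q_x\|\le2\delta',\tag{16}$$
where $x$ has its true law.

The law $Q_x$ is a product measure, proportional to $\exp\sum_k(y_k\theta_k-a_k\theta_k^2/2)$. The law $P_x$ is a mixture of posteriors given $\bar y$, as in Blackwell's comparison of experiments. We may therefore write, for every $x$,
$$P_x(\theta)=e^{-\sum_k\bar a_k\theta_k^2/2}\int e^{\langle\bar y,\theta\rangle}\,m_x(d\bar y)$$
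with a positive measure $m_x$.

Put $\Lambda=\ln(P_x/Q_x)$. Whenever $\theta^++\theta^-=2\theta^0$, Cauchy–Schwarz applied to this integral gives
$$\Lambda(\theta^+)+\Lambda(\theta^-)-2\Lambda(\theta^0)\ge\sum_k(a_k-\bar a_k)(\theta_k^+-\theta_k^0)^2.\tag{17}$$

*A random triple.* Fix $x$ and put $d_k=(a_k-\bar a_k)_+1\{|y_k|\le8\}$. Suppose $d\ne0$. If $d_k>0$, the three atoms of the marginal $Q_{x,k}$ are at least $p_0=e^{-17}/3$. Put $t_k=p_0d_k/(2|d|)$.

Independently for each $k$, draw $B_k\sim\mathrm{Bernoulli}(t_k)$.

- If $B_k=1$, set $(\theta_k^-,\theta_k^0,\theta_k^+)=(-1,0,1)$.
- If $B_k=0$, give the three coordinates a common value with law $(Q_{x,k}-t_k\delta_0)/(1-t_k)$.

Then $\theta^0\sim Q_x$, while $\theta_k^\pm$ has law $Q_{x,k}+t_k(\delta_{\pm1}-\delta_0)$. The density of $\theta^\pm$ with respect to $Q_x$ has second moment at most $\prod_k(1+2t_k^2/p_0)\le2$. So, for every set $E$,
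$$\mathbb P(\theta^\pm\in E)\le\sqrt{2Q_x(E)}.$$

The right side of (17) is now $\sum_kd_kB_k$. It has mean $p_0|d|/2$ and second moment at most $|d|^2$. By Paley–Zygmund, it is at least $p_0|d|/4$ with probability at least $p_0^2/16$. On that event, one of the three points lies in $E=\{|\Lambda|\ge p_0|d|/16\}$. Hence
$$Q_x(E)+2\sqrt{2Q_x(E)}\ge p_0^2/16,$$
so $Q_x(E)\ge c$. It follows that
$$\|P_x-Q_x\|=\tfrac12\int|e^\Lambda-1|\,dQ_x\ge c\,(1\wedge|d|).$$

Finally, $\mathbb E[|y_k|\mid a]\le4$, so $\mathbb P(|y_k|\le8\mid a)\ge1/2$. Apply (14) conditionally on $a$, and then (16). ∎

**Proof of Lemma 3.3.** Use the uniform prior on $\{-1,1\}^{\mathcal K}$. Put $\bar p_k=\Phi(\sqrt{\bar a_k})$. To a guess $\hat\theta\in\{-1,1\}^{\mathcal K}$, assign the gain
$$\Phi\Big(\sum_ku_k\big(1\{\hat\theta_k=\theta_k\}-\bar p_k\big)\Big).$$
The posterior is a product and the gain is nondecreasing in each indicator. So the signs of the $y_k$ form a Bayes rule. Given $a$, its value is
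$$\mathcal B(a)=\mathbb E\,\Phi\Big(\sum_ku_k(B_k-\bar p_k)\Big),$$
with independent $B_k\sim\mathrm{Bernoulli}(\Phi(\sqrt{a_k}))$. Thus $\mathcal B(\bar a)-\mathbb E\mathcal B(a)\le\delta(\mathcal S(a),\mathcal S(\bar a))$.

Put $a'=a\wedge\bar a$. Given $a$, the experiment is equivalent to a standard Gaussian vector with mean $(\sqrt{a_k}\theta_k)_k$. Therefore
$$|\mathcal B(a)-\mathcal B(a')|\le1\wedge|\sqrt a-\sqrt{a'}|\le C(c_1)\big(1\wedge|(a-\bar a)_+|\big).$$
By Lemma 3.2,
$$\mathcal B(\bar a)-\mathbb E\mathcal B(a')\le C\,\Delta(\mathcal S(\bar a),\mathcal S(a)).\tag{18}$$

Now fix $a'$. Put $d_k=\bar p_k-\Phi(\sqrt{a_k'})\ge c(\bar a_k-a_k')$ and $D=\langle u,d\rangle$. For $0\le t\le1$, let $\varphi(t)$ be the expected gain when the $B_k$ have means $\bar p_k-td_k$. This function is nonincreasing, and
$$-\varphi'(t)=\sum_kd_k\,\mathbb E\big[\Phi(S_k+u_k(1-\bar p_k))-\Phi(S_k-u_k\bar p_k)\big],\qquad S_k=\sum_{l\ne k}u_l(B_l-\bar p_l).$$
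When $tD\le1$, the variable $S_k$ has mean in $[-1,0]$ and variance at most $1/4$. So $|S_k|\le2$ with probability at least $3/4$, and $-\varphi'(t)\ge\frac34\Phi'(3)D$. Integration gives
$$\mathcal B(\bar a)-\mathcal B(a')\ge c\,(1\wedge D)\ge c'\big(1\wedge\langle u,(\bar a-a)_+\rangle\big).$$
Take expectations and use (18). ∎

**Proof of Lemma 3.4.** By Markov's inequality, $\max_i\xi_i\le2V$ with probability at least $1/2$. Considering the disjoint events on which exactly one $\xi_i$ exceeds $2V$, we get
$$V\ge\mathbb E\max_i\xi_i\ge\tfrac n2\,\mathbb E[\xi_11\{\xi_1>2V\}].$$
This is the first inequality.

Put $\xi_i'=\xi_i1\{\xi_i\le2V\}$ and $Q=\sum_i\xi_i'^2$. Hölder's inequality gives
$$(\mathbb EQ)^3\le(\mathbb EQ^{1/2})^2\,\mathbb EQ^2\le V^2\big((\mathbb EQ)^2+4V^2\,\mathbb EQ\big).$$
So $\operatorname{Var}\sum_i\xi_i'\le\mathbb EQ\le3V^2$. Since
$$(\mathbb E\Sigma-\Sigma)_+\le2V+\Big|\sum_i(\xi_i'-\mathbb E\xi_i')\Big|,$$
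the second inequality follows.

Finally, symmetrization and Khintchine's inequality give
$$\mathbb E(\mathbb E\Sigma-\Sigma)_+=\tfrac12\,\mathbb E|\Sigma-\mathbb E\Sigma|\ge\frac1{4\sqrt3}\,\mathbb E\Big(\sum_i(\xi_i-\mathbb E\xi_i)^2\Big)^{1/2}\ge\frac{V-n^{-1/2}}7 ,$$
where we used $\mathbb E\xi_i\le1/n$. ∎
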